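\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\nor}{nor}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{An Optimal Source for Categorical Generation:\\ Sampling with $O(\log\log L)$ Denoiser Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With Gaussian, uniform or masking noise, generating a sequence of length $L$ from a learned denoiser takes $\widetilde\Omega(\sqrt L)$ calls in the worst case. We show that a change of source removes this barrier. We construct an explicit, data-independent source for which every distribution on $[V]^L$ can be sampled with $O(\log\log L)$ calls to any denoiser with sufficiently small inverse-polynomial error. The calls use one noise level and, for fixed sampling error, one parallel round. No distillation is involved. For denoiser error $\eps$, the cost is $O(\log\log L+(\eps L\log V)^2)$, and we prove that no source improves the second term. The new source differs from the Gaussian in one scalar coordinate and has exactly the same discrete dual. In contrast, every source that is independent across positions and every log-concave source needs $\widetilde\Omega(\sqrt L)$ calls. The results count denoiser calls and do not address the cost of learning the denoiser.
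\end{abstract}

\section{Introduction}

Flow and diffusion models generate text by repeatedly evaluating a network that predicts each clean token from a corrupted sequence \citep{gat,sahoo,lee}. Their appeal over autoregressive models is that the number of evaluations can be much smaller than the sequence length $L$.

\citet{haxholli} recently showed that the argmax projection of a continuous convex-interpolant flow is a discrete convex-interpolant flow, whose coefficient depends on the continuous source. That work argues that the source should be designed, and reports a pilot experiment in which it affects one-step generation. How much can the choice of source achieve, and which source is best? \citet{chenwang} pose the corresponding question for general corruption processes. For the standard choices, the worst-case number of calls is polynomial in $L$: at least about $L$ for masking, and at least about $\sqrt L$ for Gaussian or uniform noise \citep{xunprice,chenwang}. The square root was recently shown to be attainable for Gaussian noise \citep{settling,wangzhang}.

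Our main result is that one explicit source brings this number down to $O(\log\log L)$ for all targets and all vocabulary sizes $V$. The interpolant, the independent coupling and the cross-entropy objective are unchanged. The sampler feeds a small batch of Gaussian noise to the denoiser and looks for an answer that stands out. The source is built so that such an answer points toward one whole sequence, and this sequence has the target law up to a small error.

We also show that this source is optimal. With denoiser error $\eps$, it needs $O(\log\log L+(\eps L\log V)^2)$ calls. Once $\eps L\log V$ exceeds a constant multiple of $\log\log L$, every source needs the same number up to a constant factor.

Finally, we identify what the familiar sources lack. A source that is independent across positions, or that is log-concave, needs $\widetilde\Omega(\sqrt L)$ calls. This covers every source in the duality theorem of \citet{haxholli}. The bounded-uniform and negative-exponential sources considered there need $\widetilde\Omega(L)$ calls.

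Section~\ref{sec:background} fixes the model and reviews earlier work. Section~\ref{sec:main} gives the construction and the theorems. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Background and Notation}\label{sec:background}

Throughout, $L\ge16$, $V\ge2$ and $n=L\log V$. Logarithms are natural, $\|\cdot\|$ is the maximum norm, and $C$ is an absolute constant that may change between occurrences.

\subsection{Flows with One-Hot Targets}

A vector $z\in\R^{LV}$ consists of blocks $z^1,\dots,z^L\in\R^V$. We write $e_x$ for the one-hot encoding of $x\in[V]^L$, and apply $\argmax$ block by block, breaking ties by the smallest index. A \emph{source} is a law $\tilde p_0$ on $\R^{LV}$, chosen without knowledge of the target $q$. For independent $Z_0\sim\tilde p_0$ and $X_1\sim q$, the convex interpolant \citep{lipman} is
\[
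Z_t=(1-t)Z_0+t\,e_{X_1},\qquad 0\le t<1 .
\]
Other schedules only relabel time. We call the process $X_t=\argmax Z_t$ the \emph{discrete dual}. For product sources with suitable symmetry and regularity, \citet{haxholli} shows that, given the endpoints, the positions of $X_t$ are independent with laws $(1-k_t)\delta_{x_0^i}+k_t\delta_{x_1^i}$.

\subsection{Denoisers and Sampling Cost}

The denoiser $D_t(z)=\E[e_{X_1}\mid Z_t=z]$ lists the posterior marginals of the $L$ tokens. A \emph{learned denoiser} $\hat D$ is a measurable function of $(t,z)$ whose value is a list of $L$ probability vectors. It is \emph{$\eps$-accurate} if
\begin{equation}\label{eq:accuracy}
\E\|\hat D_t(Z_t)-D_t(Z_t)\|^2\le\eps^2\qquad\text{for every }t .
\end{equation}
By Pinsker's inequality, \eqref{eq:accuracy} holds if, at each time, the cross-entropy loss summed over positions is within $2\eps^2$ of its minimum. We assume neither smoothness nor pointwise accuracy.

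A \emph{sampler} is a randomized algorithm that knows the source and $\eps$, and learns about $q$ only by evaluating $\hat D$ at points of its choice. It has \emph{error $\delta$} if its output law is within total variation distance $\delta$ of $q$, for every $q$ and every $\eps$-accurate $\hat D$. The \emph{sampling cost} $N(\tilde p_0,\eps)$ is the infimum, over samplers with error $1/4$, of the worst-case expected number of calls.

\subsection{Known Query Bounds}

For Gaussian noise in dimension $d$, \citet{xunprice} prove that $\widetilde\Omega(\sqrt d)$ calls are needed at any inverse-polynomial accuracy. Their hard target is a random code of unknown rate. \citet{chenwang} extend this to uniform diffusion and prove $\widetilde\Omega(d)$ for masked diffusion. \citet{settling} and \citet{wangzhang} give Gaussian samplers with $\widetilde O(\sqrt d)$ calls and determine the dependence on accuracy. Their lower bounds spread mass over codes of many sizes. Both of our lower bounds adapt these random-code ideas. \citet{kouwang} show that Gaussian noise requires $\widetilde\Omega(d^{1/3})$ rounds even with polynomially many calls per round. Convergence of flow matching from non-Gaussian sources is studied by \citet{zhou}.

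\subsection{Hashing and Precision Sampling}

If each $x$ receives a uniform label $h(x)\in[0,1)$, then $q(x)/h(x)$ exceeds a threshold $A\ge1$ with probability $q(x)/A$. This observation underlies priority sampling \citep{duffield} and precision sampling in data streams \citep{andoni,jowhari}. Hashing is also the classical way to isolate and sample witnesses with an oracle \citep{valiant,bellare}, and random polynomials give labels with limited independence \citep{wegman}. We borrow these ideas. The work here is to make an additive source produce the weights $q(x)/h(x)$, and to recover a sample from token marginals that are accurate only on average.

\subsection{Notation Summary}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$q$, $m$ & target law and its mean $m=\sum_xq(x)e_x$\\
$f_x$ & the vector $(e_x,1)\in\R^{LV+1}$\\
$D_t$, $\hat D_t$ & exact and learned denoisers\\
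$\eps$, $\delta$ & denoiser error and sampling error\\
$\varphi$, $\Phi$ & standard Gaussian density on $\R^{LV}$ and distribution function on $\R$\\
$r$, $\sigma$ & $r=\lceil\log_4(L+1)\rceil$ and $\sigma=1/(8r^2)$\\
$\Lambda$ & $1+\log(1/\sigma)$\\
\bottomrule
\end{tabular}
\end{center}
Since $L\ge16$, we have $2r\le L-1$ and $5\le\Lambda\le\min\{n,C\log\log L\}$.

\section{The Sampling Cost of a Source}\label{sec:main}

\subsection{A Source with the Gaussian Dual and Doubly Logarithmic Cost}

The construction has one parameter $\eta\in(0,1/2]$. Put $c=\eta^2/(LV)$ and $\rho=\eta^2V^{-L}$, and define
\[
\kappa(u)=\frac1{\max\{u,\rho\}}\quad(0\le u<1),\qquad
\bar\kappa=\int_0^1\kappa(u)\,du=1+n+2\log(1/\eta).
\]
For $z\in\R^{LV}$, let
\[
U_i(z)=\Phi\Big(V^{-1/2}\sum_jz^i_j\Big),\qquad
\chi(z)=\sum_{i,j}V^{i-1}(2j-V-1)z^i_j,\qquad
J(z)=2\lfloor\chi(z)/c\rfloor+1 .
\]
The $U_i$ depend only on the block means. The odd integer $J$ depends only on the centered blocks. The \emph{hashed Gaussian source} has density
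\begin{equation}\label{eq:source}
\tilde p_0^{\,\eta}(z)=\varphi(z)\,\frac{1+\eta\,\kappa(\psi(z))}{1+\eta\bar\kappa},
\qquad
\psi(z)=\sum_{i=1}^LU_i(z)\,J(z)^{i-1}\bmod 1 .
\end{equation}
The argmax projection cannot detect this modification.

\begin{lemma}[Same discrete dual]\label{lem:dual}
Formula \eqref{eq:source} defines a probability density. It can be sampled by drawing a standard Gaussian vector and changing only the mean of its first block. Any $L-1$ of its blocks are independent standard Gaussian vectors. For every $q$, the pair $(X_1,(X_t)_{t<1})$ has the same law as under the standard Gaussian source.
\end{lemma}

The denoiser does detect it. We use only the time $t_*=c/(1+c)$. For $g\in\R^{LV}$, define
\[
O(g)=\hat D_{t_*}\big((1-t_*)(g+c\one/V)\big),\qquad
h_g(x)=\sum_{i=1}^LU_i(g)\big(J(g)-2\chi(e_x)\big)^{i-1}\bmod1 ,
\]
where $\one$ is the all-ones vector. A \emph{probe} is an evaluation of $O(g)$ at a standard Gaussian $g$.

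\begin{lemma}[What a probe returns]\label{lem:probe}
Let $g$ be standard Gaussian and assume $\eta\bar\kappa\le1$.
\begin{enumerate}
\item[(i)] The labels $h_g(x)$, $x\in[V]^L$, are uniform on $[0,1)$ and $L$-wise independent. For any $x$ and $u$, one can sample $g$ conditionally on $h_g(x)=u$ by resetting $U_1(g)$. The other labels are then uniform and $(L-1)$-wise independent.
\item[(ii)] Put $w_x=q(x)\kappa(h_g(x))$ and
\[
F(g)=\frac{m+\eta\sum_xw_xe_x}{1+\eta\sum_xw_x}.
\]
If $\hat D$ is $\eps$-accurate, then $(\E\|O(g)-F(g)\|^2)^{1/2}\le3\eps+6\eta^2$.
\end{enumerate}
\end{lemma}

With probability about $1/A$, some weight $w_x$ exceeds $A$, and the sequence that carries it has law close to $q$. To read off that sequence, we must control the other weights in all coordinates at once. Their total can be of order $n$, but their fluctuation is only of order $\log\log L$.

\begin{lemma}[Fluctuations]\label{lem:fluct}
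Let $(w_a,x_a)$ be a finite, $2r$-wise independent family of random pairs in $[0,\infty)\times[V]^L$. Assume $\sum_a\PP(w_a>u)\le1/u$ for all $u>0$. Put
\[
S_u=\sum_aw_a\one_{\{w_a\le u\}}f_{x_a},\qquad b=\E S_\sigma .
\]
Then
\begin{align}
\PP(\|S_u-b\|>v)&\le36u/v^2&&\text{if $u\ge1$ and $v\ge4(\Lambda+\log u)$},\label{eq:fluct1}\\
\PP(\|S_\infty-b\|>v)&\le37/v&&\text{if $v\ge16\Lambda$}.\label{eq:fluct2}
\end{align}
\end{lemma}

Subtracting a second probe cancels the unknown center $b$. This leads to the main theorem.

\begin{theorem}[Sampling with $O(\log\log L)$ calls]\label{thm:main}
Let $0<\delta\le1/4$. In each statement below, the source is $\tilde p_0^{\,\eta}$ for a value of $\eta$ that depends only on $L$, $V$ and $\delta$.
\begin{enumerate}
\item[(i)] \emph{One round.} There is $C_\delta\le\delta^{-C}$ such that, for every $\eps\le(C_\delta n)^{-1/2}$, there is a sampler with error $\delta$ that makes at most
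\[
C_\delta\big(\log\log L+\eps^2n^2\big)
\]
calls. The calls are independent probes, so they can all be made in parallel.
\item[(ii)] \emph{High accuracy.} If $\eps\le(\delta/(Cn))^{10}$, there is an adaptive sampler with error $\delta$ whose expected number of calls is at most $C\log\log L$. This bound is independent of $V$ and $\delta$.
\end{enumerate}
Both samplers use \eqref{eq:accuracy} only at $t=t_*$.
\end{theorem}

In particular, for fixed $\delta$, an excess cross-entropy of $O(n^{-2})$ at a single noise level suffices for one round of $O(\log\log L)$ calls.

\begin{remark}[Scope]\label{rem:scope}
As in the query bounds of Section~\ref{sec:background}, an accurate denoiser is assumed to be available. The denoiser of \eqref{eq:source} involves inverting a hash, and it may be hard to compute even for simple targets. We do not claim that present architectures can learn it. Its input must also be represented with $\operatorname{poly}(n,\log(1/\eta))$ bits per coordinate. The samplers do not integrate the flow ODE.
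\end{remark}

\subsection{Optimality Among All Sources}

\begin{theorem}[No source does better]\label{thm:universal}
If $C(\log\log L)/n\le\eps\le n^{-1/2}$, then every source satisfies $N(\tilde p_0,\eps)\ge\eps^2n^2/C$. Consequently,
\[
\inf_{\tilde p_0}N(\tilde p_0,\eps)=\Theta\big((\eps L\log V)^2\big)
\qquad\text{for}\qquad
\frac{C\log\log L}{n}\le\eps\le\frac1{C\sqrt n},
\]
and a single hashed Gaussian source attains this order throughout the range.
\end{theorem}

The second statement combines the first with Theorem~\ref{thm:main}(i). The lower bound does not use the form of the interpolant. It therefore holds for every data-independent corruption process, continuous or discrete. The hard target is a random code with Zipf weights, and the proof again rests on Lemma~\ref{lem:fluct}.

\subsection{Sampling Costs of the Standard Source Families}

The hashed Gaussian couples all positions and is not log-concave. The next theorem shows that a fast source needs both long-range dependence and a failure of log-concavity.

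\begin{theorem}[Independent and log-concave sources]\label{thm:standard}
Let $0<\eps\le1$.
\begin{enumerate}
\item[(i)] If the positions can be partitioned into groups of size at most $R$ that are independent under $\tilde p_0$, then $N(\tilde p_0,\eps)\ge C^{-1}\sqrt{L/(R\log(L/\eps))}$.
\item[(ii)] If $\tilde p_0$ has a log-concave density, then $N(\tilde p_0,\eps)\ge C^{-1}\sqrt{L/\log(L/\eps)}$.
\item[(iii)] If the coordinates of $Z_0$ are i.i.d.\ uniform on an interval, or i.i.d.\ copies of $\beta^{-1}-E$ with $E\sim\operatorname{Exp}(\beta)$, then $N(\tilde p_0,\eps)\ge C^{-1}L/\log(L/\eps)$.
\end{enumerate}
\end{theorem}

\paragraph{Gaussian source.}
For fixed $V$ and sufficiently small inverse-polynomial $\eps$, the sampler of \citet{settling}, followed by rounding, uses $\widetilde O(\sqrt L)$ calls. In this regime the Gaussian is thus optimal, up to logarithms, among all product sources and all log-concave sources.

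\paragraph{Bounded-uniform and negative-exponential sources.}
These sources avoid the delay of the Gaussian coefficient $k_t$ at large vocabulary size \citep{haxholli}. Nevertheless, in the worst case they need nearly as many calls as autoregressive generation. The mechanism is the one that \citet{chenwang} found for masking.

\paragraph{Hashed Gaussian source.}
This source has the Gaussian coefficient $k_t$ by Lemma~\ref{lem:dual}, and its cost is $O(\log\log L)$. Hence the discrete dual does not determine the sampling cost.

\begin{remark}[Cross-entropy accuracy]
The hard targets and denoisers in Theorem~\ref{thm:standard} use only two tokens. Mix each prediction with the uniform law on these tokens, with weight $\eps$. By $\mathrm{KL}\le\chi^2$, the excess cross-entropy is then at most $16L\eps$ at every time, and the proof is unaffected. The separation from Theorem~\ref{thm:main} therefore also holds when accuracy is measured by the training loss.
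\end{remark}

\section{Conclusion}

The source alone can move the worst-case number of denoiser calls from nearly $L$, through $\sqrt L$, down to $O(\log\log L)$. The square-root barrier holds for all independent and all log-concave sources, but it is not a limit of denoising itself. An argument that rules out few-call generation for every source, at all inverse-polynomial accuracies, must therefore use the cost of computing or learning the denoiser.

Two questions remain open. One is whether $\log\log L$ can be replaced by a constant. The other is whether part of the gain is available from a source whose denoiser is easy to compute on structured targets, such as Markov chains.

\appendix

\section{Upper Bound Proofs}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:dual}}

\begin{proof}
Let $\Pi z$ be $z$ with each block centered. Under $\varphi$, the variables $U_1,\dots,U_L$ are independent, uniform, and independent of $\Pi z$. The coefficients of $\chi$ sum to zero in each block, so $J$ is a function of $\Pi z$. Since $J$ is odd, the coefficient $J^{i-1}$ of $U_i$ in $\psi$ is a nonzero integer. Thus, for each $i$, the phase $\psi$ is uniform conditionally on $(\Pi z,(U_j)_{j\ne i})$.

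The factor multiplying $\varphi$ in \eqref{eq:source} therefore has conditional mean one. So \eqref{eq:source} is a density, and it leaves the law of $(\Pi z,(U_j)_{j\ne i})$ unchanged. These variables determine every block except the $i$-th, which gives the claim about $L-1$ blocks. The discrete dual depends on $Z_0$ only through $\Pi Z_0$, which gives the last claim.

To sample, draw a standard Gaussian vector and an independent $\xi\in[0,1)$ with density proportional to $1+\eta\kappa$. Then reset $U_1$, whose coefficient in $\psi$ is one, so that $\psi=\xi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:probe}}

\begin{proof}
(i) The integers $\chi(e_x)$ are distinct, by uniqueness of base-$V$ expansions. Condition on $\Pi g$. The labels of $L$ distinct sequences are the image of $(U_1,\dots,U_L)$ under a nonsingular integer Vandermonde matrix, modulo one. Such a matrix preserves the uniform law on the torus, because its transpose sends nonzero integer frequencies to nonzero integer frequencies. This gives $L$-wise independence.

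Given $(\Pi g,U_2,\dots,U_L)$, the label $h_g(x)$ is a rotation of $U_1$. Conditioning on $h_g(x)=u$ thus amounts to resetting $U_1$. This replaces each $h_g(y)$ by $h_g(y)-h_g(x)+u$ modulo one. For $y\ne x$, these values are uniform and $(L-1)$-wise independent.

(ii) Put $\bar e_x=e_x-\one/V$. Then $Z_{t_*}=(1-t_*)(Y+c\one/V)$, where $Y=Z_0+c\bar e_{X_1}$. The blocks of $\bar e_x$ are centered and $\chi(\bar e_x)=\chi(e_x)$ is an integer. Hence $\psi(g-c\bar e_x)=h_g(x)$, and $(X_1,Y)$ has joint density
\[
\frac{\varphi(g)}{1+\eta\bar\kappa}\,e^{\tau_x(g)}\big(q(x)+\eta w_x\big),
\qquad
\tau_x(g)=c\langle g,\bar e_x\rangle-\tfrac12c^2\|\bar e_x\|_2^2 .
\]
For all $x$ we have $|\tau_x|\le\zeta:=c\|g\|_1+c^2L$, and $(\E\zeta^2)^{1/2}\le cLV+c^2L\le2\eta^2$.

Let $D(g)=\E[e_{X_1}\mid Y=g]$. Without the factors $e^{\tau_x}$, this posterior mean would be $F(g)$. These factors multiply each posterior probability by at least $e^{-2\zeta}$, so $\|D-F\|\le1-e^{-2\zeta}\le2\zeta$. On $\{\zeta\le1\}$, the density $\varphi$ is at most $2e$ times the density of $Y$. On $\{\zeta>1\}$, we have $\|O-D\|\le1<\zeta$. Therefore
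\[
(\E\|O-F\|^2)^{1/2}\le\sqrt{2e}\,\eps+3(\E\zeta^2)^{1/2}\le3\eps+6\eta^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:fluct}}

\begin{proof}
Integrating the tail assumption gives, for $u\ge\sigma$,
\begin{equation}\label{eq:moments}
\sum_a\E w_a^2\one_{\{w_a\le u\}}\le2u,\qquad
\sum_a\E w_a\one_{\{\sigma<w_a\le u\}}\le1+\log(u/\sigma)=\Lambda+\log u .
\end{equation}

Coordinate $j$ of $S_\sigma-b$ is a sum $G_j$ of centered, $2r$-wise independent variables bounded by $\sigma$. Let $v_j$ be its variance. By \eqref{eq:moments}, $v_j\le2\sigma$. Each $f_x$ has $L+1$ ones, so also $\sum_jv_j\le2\sigma(L+1)$.

Expand $\E G_j^{2r}$, and group the terms by the partition of $\{1,\dots,2r\}$ that records which indices coincide. Partitions with a singleton contribute zero. Any other partition has $k\le r$ parts and contributes at most $\sigma^{2r-2k}v_j^k\le v_j(2\sigma)^{r-1}$ in absolute value. There are at most $r^{2r}$ such partitions. Hence
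\[
\E\|S_\sigma-b\|^{2r}\le\sum_j\E G_j^{2r}\le(L+1)(2\sigma r^2)^r=(L+1)4^{-r}\le1 .
\]
It follows that $\E\|S_\sigma-b\|^2\le1$, and so $\PP(\|S_\sigma-b\|>v/2)\le4/v^2$.

Next, $\|S_u-S_\sigma\|=\sum_aw_a\one_{\{\sigma<w_a\le u\}}$. By \eqref{eq:moments} and pairwise independence, this sum has mean at most $v/4$ and variance at most $2u$. It exceeds $v/2$ with probability at most $32u/v^2$. This proves \eqref{eq:fluct1}.

If $v\ge16\Lambda\ge80$, then $v\ge4(\Lambda+\log v)$. Apply \eqref{eq:fluct1} with $u=v$ and use $\PP(S_v\ne S_\infty)\le1/v$ to obtain \eqref{eq:fluct2}.
\end{proof}

\subsection{The Decoding Rule}

Let $s=(s',s_0)$ be a nonnegative combination of the vectors $f_x$, with last coordinate $s_0\ge1$. Put $\nor(s)=s'/s_0$. For two such vectors,
\begin{equation}\label{eq:nor}
\|\nor(s)-\nor(\tilde s)\|
=\frac{\|(s'-\tilde s')-(s_0-\tilde s_0)\nor(\tilde s)\|}{s_0}
\le2\|s-\tilde s\| .
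\end{equation}

The weights of a probe satisfy $\PP(w_x>u)\le q(x)/u$, so Lemma~\ref{lem:fluct} applies to the pairs $(w_x,x)$. The last coordinate $b_0$ of their center $b$ is at most $\sum_x\E w_x=\bar\kappa$. We have $F=\nor((m,1)+\eta S_\infty)$. For $w\ge0$, define
\[
\bar m=\nor((m,1)+\eta b),\qquad
\mu(w)=\frac{\eta w}{1+\eta b_0+\eta w},\qquad
m_{x,w}=(1-\mu(w))\bar m+\mu(w)e_x .
\]
Then $m_{x,w}=\nor((m,1)+\eta b+\eta wf_x)$, and \eqref{eq:nor} gives
\begin{equation}\label{eq:spike}
\|F-m_{x,w}\|\le2\eta\,\|S_\infty-wf_x-b\| .
\end{equation}

Fix a threshold $A\ge2$, and assume $\eta A\le1$ and $\eta\bar\kappa\le1$. Put $\lambda=\eta A/4$ and
\[
\dec(O,O')=\argmax\big(O-(1-\lambda)O'\big).
\]
We claim that
\begin{equation}\label{eq:decode}
w\ge A,\quad\|O-m_{x,w}\|<\frac{\eta A}{16},\quad\|O'-\bar m\|<\frac{\eta A}{16}
\quad\Longrightarrow\quad\dec(O,O')=x .
\end{equation}
Indeed, $\mu(w)\ge\eta A/3\ge\lambda$. The vector $O-(1-\lambda)O'$ is at distance less than $\lambda/2$ from $\lambda e_x+(\mu(w)-\lambda)(e_x-\bar m)$. The latter is at least $\lambda$ on the tokens of $x$ and at most zero elsewhere.

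We will also use the count $Q=\#\{x:h_g(x)\le q(x)/A\}$. By pairwise independence,
\begin{equation}\label{eq:count}
\E Q=1/A,\qquad\E Q(Q-1)\le1/A^2 .
\end{equation}

In both proofs below, $\theta=\delta/C_0$, where $C_0$ is a large absolute constant chosen last.

\subsection{Proof of Theorem \ref{thm:main}(i)}

\begin{proof}
Assume $\eps^2n\le\theta^{14}$, and set
\[
\eta=\theta^9/n,\qquad
A=\lceil\theta^{-7}\Lambda+\theta^{-3}\eps^2/\eta^2\rceil,\qquad
B=\lceil\theta^{-2}\rceil .
\]
Then $\eta A\le\theta$ and $\eta\bar\kappa\le\theta$.

\paragraph{The sampler.}
Make independent probes $O_0,O_1,\dots,O_{AB}$, and put $x^*=\argmax O_0$. For $k\ge1$, let $y=\dec(O_k,O_0)$. Call probe $k$ a \emph{hit with value $y$} if
\[
y\ne x^*\qquad\text{and}\qquad\|e_y-O_k\|\le(1-\eta A)\|e_y-O_0\| .
\]
Draw $j$ uniformly from $\{1,\dots,B\}$. Output the value of the $j$-th hit, or $x^*$ if there are fewer than $j$ hits. The number of calls is as claimed, so it remains to bound the error.

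\paragraph{The reference probe.}
By Lemma~\ref{lem:probe} and the choice of $A$, each probe satisfies
\begin{equation}\label{eq:oracle}
\PP(\|O-F\|>\theta\eta A)\le\frac{(3\eps+6\eta^2)^2}{(\theta\eta A)^2}\le\frac{C\theta}A .
\end{equation}
Combine this with \eqref{eq:fluct2} for $v=\theta A$ and \eqref{eq:spike} for $w=0$. With probability at least $1-C\theta$, we get $\|O_0-\bar m\|\le3\theta\eta A$. Fix such an $O_0$. For every $y\ne x^*$,
\[
d_y:=\|e_y-O_0\|=\max_i\big(1-O_0^i(y^i)\big)\ge1/2 .
\]

\paragraph{Regular probes.}
Put $u=\theta^3A$. Call a further probe \emph{regular} if:
\begin{enumerate}
\item[(a)] $\|O-F\|\le\theta\eta A$;
\item[(b)] at most one weight exceeds $u$;
\item[(c)] $\|S_u-b\|\le\theta A$;
\item[(d)] every label exceeds $\rho$, so that $w_x=q(x)/h_g(x)$ for all $x$;
\item[(e)] no ratio $q(x)/h_g(x)$ lies in $[(1-20\theta)A,(1+20\theta)A]$.
\end{enumerate}
Each condition fails with probability at most $C\theta/A$. For (a), this is \eqref{eq:oracle}. For (b), pairwise independence gives the bound $u^{-2}\le\theta/A$. For (c), use \eqref{eq:fluct1}, which applies because $4(\Lambda+\log u)\le8u\le\theta A$. For (d), a union bound gives $V^L\rho=\eta^2\le\theta/A$. For (e), the label of $x$ must avoid an interval of length at most $C\theta q(x)/A$.

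Consider a regular probe. Let $w=w_x$ be the weight exceeding $u$. If there is none, take $w=0$ and any $x$. By \eqref{eq:spike}, $\|O-m_{x,w}\|\le3\theta\eta A$. Writing $\mu=\mu(w)$, we obtain
\begin{equation}\label{eq:line}
\|O-(1-\mu)O_0-\mu e_x\|\le6\theta\eta A .
\end{equation}

Suppose $w>(1+20\theta)A$. Then $\dec(O,O_0)=x$ by \eqref{eq:decode}, and
\[
\mu\ge\frac{1+20\theta}{1+3\theta}\,\eta A\ge(1+12\theta)\eta A .
\]
If $x\ne x^*$, then \eqref{eq:line} gives $\|e_x-O\|\le(1-\mu+12\theta\eta A)d_x\le(1-\eta A)d_x$, so the probe is a hit. If $x=x^*$, it is not a hit.

Suppose instead $w<(1-20\theta)A$, so that $\mu<(1-20\theta)\eta A$. For any $y\ne x^*$, apply \eqref{eq:line} at a position attaining $d_y$. This gives $\|e_y-O\|\ge(1-\mu)d_y-6\theta\eta A>(1-\eta A)d_y$, so the probe is not a hit.

In summary, for $x\ne x^*$, a regular probe is a hit with value $x$ exactly when $h_g(x)\le q(x)/A$.

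\paragraph{The output law.}
Let $p(x)$ be the probability that a probe is a hit with value $x$. Using $Q\le1+Q(Q-1)$ and \eqref{eq:count},
\begin{equation}\label{eq:hitlaw}
\sum_{x\ne x^*}\Big|p(x)-\frac{q(x)}A\Big|
\le\E\big[(1+Q)\one_{\{\text{not regular}\}}\big]
\le2\,\PP(\text{not regular})+A^{-2}\le\frac{C\theta}A .
\end{equation}
Put $p=\sum_xp(x)$, and let $H$ be the number of hits. Then $H/B$ has mean $Ap\le1+C\theta$ and variance at most $Ap/B\le2\theta^2$. The sampler outputs a hit with probability $\E\min\{H/B,1\}$, which is therefore within $C\theta$ of $Ap$. Given that it does, the output has law $p(\cdot)/p$. With \eqref{eq:hitlaw}, this yields
\[
\sum_{x\ne x^*}|\PP(\text{output}=x)-q(x)|\le C\theta .
\]
After including the exceptional values of $O_0$, the total variation error is at most $C\theta\le\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}

\begin{proof}
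Set
\[
\eta=(\theta/n)^5,\qquad A=10^5\Lambda,\qquad\tau=\sqrt\eta,\qquad\gamma=\tau n/\theta=(\theta/n)^{3/2},
\]
and assume $\eps\le\eta^2$. Then $\bar\kappa\le12n/\theta$, $\eta\bar\kappa\le1$, $\eta A\le1$ and $A\gamma\le C\theta^{3/2}$. By Lemma~\ref{lem:probe}, a probe satisfies $(\E\|O-F\|^2)^{1/2}\le9\eta^2$.

For independent standard Gaussian $g$ and $g'$, define
\[
s(x,u)=\PP\big(\dec(O(g),O(g'))=x\bigm|h_g(x)=u\big).
\]
By Lemma~\ref{lem:probe}(i), two calls suffice to flip a coin with heads probability $s(x,u)$.

\paragraph{The sampler.}
Make a probe $O_0$ and put $x^*=\argmax O_0$. If $\|e_{x^*}-O_0\|\le\theta/L$, output $x^*$. Otherwise run independent copies of the following trial until one produces an output. If $\lceil8A\log(1/\theta)\rceil$ trials fail, output $x^*$.
\begin{enumerate}
\item Draw $g,g'$. Put $x=\dec(O(g),O(g'))$ and $u=h_g(x)$.
\item Draw a fresh $g''$ conditioned on $h_{g''}(x)=\eta Au$. Fail unless $\|e_x-O(g'')\|\le\frac12\|e_x-O_0\|$.
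\item Flip $s(x,u)$-coins until heads outnumber tails. Fail as soon as there are more than $k_0=\lceil4\log(1/\theta)\rceil$ tails. If the flips end with $k$ tails, output $x$ with probability $(2k+1)/(2k+4)$, and fail otherwise.
\end{enumerate}
The pair $(x,u)$ in Step 1 has density $s(x,u)\le1$ with respect to counting measure times Lebesgue measure. Let $\mathcal R=\{(x,u):u\le q(x)/A\}$. This set has measure $1/A$, and the uniform law on it has first marginal $q$. We show that Step 2 tests membership in $\mathcal R$ and that Step 3 cancels the factor $s(x,u)$.

\paragraph{The reference probe.}
We have $\E\|F-m\|\le\eta\sum_x\E w_x=\eta\bar\kappa$. By Markov's inequality, $\|O_0-m\|\le\tau$ except with probability $C\gamma$. Fix such an $O_0$. If the sampler stops at once, then $1-q(x^*)\le L\|e_{x^*}-m\|\le2\theta$, as required. Otherwise $\|e_x-O_0\|>\theta/L$ for every $x$, because $x^*$ minimizes this distance.

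\paragraph{Step 1.}
We claim that $s\ge3/4$ on $\mathcal R$, outside a set of measure $C\eta$. Pairs with $u<\rho$ have total measure at most $\eta^2$. Take any other $(x,u)\in\mathcal R$ and condition on $h_g(x)=u$, so that $w_x\ge A$.

Apply \eqref{eq:fluct2} with $v=A/200$ to the weights of $g'$ and to the weights $(w_y)_{y\ne x}$ of $g$. The center of the second family is within $\sigma\le1$ of $b$. By \eqref{eq:spike}, with probability at least $1-74/v\ge7/8$,
\[
\|F(g)-m_{x,w_x}\|\le2\eta(v+1),\qquad\|F(g')-\bar m\|\le2\eta v .
\]
Let $\mathcal B$ be the event that $\|O-F\|>\eta$ at $g$ or at $g'$. Outside $\mathcal B$, these two bounds and \eqref{eq:decode} give correct decoding. Hence $s(x,u)<3/4$ forces $\PP(\mathcal B\mid h_g(x)=u)\ge1/8$. On the other hand, $\PP(\mathcal B)\le C\eta^2$, so by \eqref{eq:count},
\[
\sum_x\int_0^{q(x)/A}\PP(\mathcal B\mid h_g(x)=u)\,du
=\E[Q\one_{\mathcal B}]\le\sqrt{\E Q^2\;\PP(\mathcal B)}\le C\eta .
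\]
The claim follows.

\paragraph{Step 2.}
The point $g''$ is chosen adaptively, so we first check that the denoiser is accurate there. Relative to $\varphi$, its law has density
\[
\phi(g)=\frac1{\eta A}\sum_xs\Big(x,\frac{h_g(x)}{\eta A}\Big)\one_{\{h_g(x)<\eta A\}} .
\]
Under $\varphi$, this is a sum of pairwise independent terms in $[0,1/(\eta A)]$, and it has mean one. Thus $\E\phi^2\le1+1/(\eta A)\le2/\eta$. By Cauchy--Schwarz, $\E\|O(g'')-F(g'')\|\le C\eta$.

The event $\eta Au<\rho$ has probability at most $V^L\rho/(\eta A)\le\eta$. Outside it, the weight of $x$ at $g''$ satisfies $\eta w_x=\omega:=q(x)/(Au)$. The vector $F(g'')$ is then within $\eta\sum_{y\ne x}w_y$ of $(m+\omega e_x)/(1+\omega)$, and this bound has mean at most $\eta\bar\kappa$. So, except with probability $C\gamma$, the answer $O(g'')$ is within $2\tau$ of $(O_0+\omega e_x)/(1+\omega)$. In that case
\[
\left|\frac{\|e_x-O(g'')\|}{\|e_x-O_0\|}-\frac1{1+\omega}\right|\le\frac{2\tau L}\theta\le4\gamma .
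\]
Now $(x,u)\in\mathcal R$ exactly when $1/(1+\omega)\le1/2$. The condition $|1/(1+\omega)-1/2|\le4\gamma$ confines $u$ to an interval of length $C\gamma q(x)/A$. Summing over $x$, we conclude that Step 2 decides membership in $\mathcal R$ correctly except with probability $C\gamma$.

\paragraph{Step 3.}
This step is a Bernoulli factory in the sense of \citet{keane}. Let $s=s(x,u)\ge3/4$, and first ignore the cap $k_0$. The expected number of flips is $1/(2s-1)\le2$. Put $y=s(1-s)$. The flips end with $k$ tails with probability $s\,\mathrm{Cat}_k\,y^k\le(3/4)^k$, where $\mathrm{Cat}_k$ is the $k$-th Catalan number. These probabilities sum to one, so $\sum_k\mathrm{Cat}_k\,y^k=1/s$.

We have $\frac{2k+1}{2k+4}\mathrm{Cat}_k=\frac14\mathrm{Cat}_{k+1}$. By the Catalan recursion, the acceptance probability is
\[
\frac s4\sum_k\mathrm{Cat}_{k+1}\,y^k=\frac s4\Big(\sum_k\mathrm{Cat}_k\,y^k\Big)^2=\frac1{4s}.
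\]
The cap changes it by at most $4(3/4)^{k_0}\le4\theta$.

\paragraph{Error and cost.}
Let $p(x)$ be the probability that a trial outputs $x$. The three steps give
\[
\sum_x\Big|p(x)-\frac{q(x)}{4A}\Big|\le C\eta+C\gamma+\frac{4\theta}A\le\frac{C\theta}A .
\]
So a trial succeeds with probability at least $1/(8A)$, and its output given success is within $C\theta$ of $q$. All trials fail with probability at most $\theta$. The total error is at most $C\theta\le\delta$.

A trial reaches Step 3 with $s<3/4$ with probability at most $C\gamma$. Its expected number of calls is therefore at most $7+C\gamma k_0\le C$. By Wald's identity, the trials use at most $CA$ calls in expectation. The exceptional values of $O_0$ add at most $C\gamma Ak_0\log(1/\theta)\le C$. The expected total is at most $CA\le C\log\log L$.
\end{proof}

\section{Lower Bound Proofs}\label{app:lower}

Fix a source and a set $\mathcal X\subseteq[V]^L$. Let $\nu_t$ be the law of $Z_t$ when $X_1$ is uniform on $\mathcal X$. Let $\ell_{t,z}(x)$ be the density at $z$, relative to $\nu_t$, of the law of $Z_t$ given $X_1=x$. Choose versions that are jointly measurable and whose average over $x\in\mathcal X$ is one at every $(t,z)$. We often drop the subscripts.

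For a target $q$ on $\mathcal X$, the law of $Z_t$ has $\nu_t$-density $W$, where
\[
W=\sum_xq(x)\ell(x),\qquad W\,D_t=\sum_xq(x)\ell(x)e_x .
\]
Where $W=0$, set $D_t=m$. Both lower bounds use the following standard coupling argument.

\begin{lemma}[Hidden codes]\label{lem:hide}
Let $(\mathcal C,q,\hat D)$ be random. Suppose that $q(\mathcal C)\ge1/2$ and that $\hat D$ is $\eps$-accurate for $q$ in every outcome. Suppose also that a deterministic function $D^0$ satisfies
\[
\PP\big(\hat D_t(z)\ne D^0_t(z)\big)\le\alpha\ \text{ for all }(t,z),
\qquad\text{and that}\qquad
\PP(x\in\mathcal C)\le1/16\ \text{ for all }x .
\]
Then $N(\tilde p_0,\eps)\ge1/(128\alpha)$.
\end{lemma}

\begin{proof}
Take a sampler with error $1/4$ and expected cost at most $N$. Its output lies in $\mathcal C$ with probability at least $1/4$. Run it with the same random seed against $D^0$, allowing at most $16N$ calls. This second run is independent of the instance, so it outputs a point of $\mathcal C$ with probability at most $1/16$. The two runs agree unless the first makes more than $16N$ calls, or $\hat D$ differs from $D^0$ at a query of the second. Hence $1/4\le1/16+1/16+16N\alpha$.
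\end{proof}

A uniformly random point mass, with $\alpha=1$, shows that $N(\tilde p_0,\eps)\ge1/128$ always.

\subsection{Proof of Theorem \ref{thm:universal}}

\begin{proof}
Take $\mathcal X=[V]^L$ and $M=\lceil V^{L/4}\rceil$. For integers $M<a\le M^2$, draw independent uniform sequences $x_a$, and let $\mathcal C$ be the set of these sequences. Put
\[
K=\sum_a\frac1a,\qquad
q=\frac12\operatorname{Unif}(\mathcal X)+\frac1{2K}\sum_a\frac1a\,\delta_{x_a},\qquad
v=\frac{\eps^2K^2}{500}.
\]
Then $q(\mathcal C)\ge1/2$ and $\PP(x\in\mathcal C)\le M^2V^{-L}\le1/16$. The assumed range of $\eps$ forces $n$ to be large. Since $\log M-1\le K\le\log M$, we get $n/5\le K\le n$ and $(16\Lambda)^2\le v\le K$.

Fix $(t,z)$ and put $w_a=\ell(x_a)/a$. For uniform $X$,
\[
\sum_a\PP(w_a>u)\le\E\,\#\{a\ge1:a<\ell(X)/u\}\le\E\ell(X)/u=1/u .
\]
So Lemma~\ref{lem:fluct} applies, whatever the source and the query. Its center $b=b(t,z)$ is deterministic and has last coordinate at most $\sum_a\E w_a=K$. Put
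\[
\bar f=\E[\ell(X)f_X],\qquad D_t^0(z)=\nor(\bar f+b/K),\qquad\xi=\|S_\infty-b\| .
\]
We have $2(WD_t,W)=\bar f+S_\infty/K$, and $\bar f$ has last coordinate one. By \eqref{eq:nor}, $\|D_t-D_t^0\|\le2\xi/K$. Also $W\le3/2$ whenever $\xi\le K$.

Let $I_t=\int\min\{\xi,v\}^2\,d\nu_t$. By \eqref{eq:fluct2},
\[
\E I_t\le(16\Lambda)^2+\int_{16\Lambda}^v2s\cdot\frac{37}s\,ds\le75v .
\]
Replacing $x_a$ by $x_a'$ changes $\xi$ by at most $(\ell(x_a)+\ell(x_a'))/a$. Since $\int\ell_{t,z}(x)\,d\nu_t(z)=1$ for every $x$, it changes $I_t$ by at most $4v/a$. The Efron--Stein inequality gives $\operatorname{Var}I_t\le\frac12\sum_a(4v/a)^2\le8v^2/M$. Hence $\PP(I_t>76v)\le8/M$.

Define $\hat D_t(z)=D^0_t(z)$ if $I_t\le76v$ and $\xi\le v$. Otherwise let $\hat D_t(z)=D_t(z)$. For every code and every $t$, the mean squared error is at most
\[
\frac32\cdot\frac4{K^2}\cdot76v\le\eps^2 .
\]
At a fixed query, $\hat D$ differs from $D^0$ with probability at most $37/v+8/M\le45/v$. Lemma~\ref{lem:hide} now gives $N(\tilde p_0,\eps)\ge v/C\ge\eps^2n^2/C$.
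\end{proof}

\subsection{Proof of Theorem \ref{thm:standard}}

Take $\mathcal X=\{1,2\}^L$, $\gamma=\eps^2/L^3$ and $\Gamma=\log(1/\gamma)\le3\log(L/\eps)$. The next lemma is the argument of \citet{xunprice}, in a form that applies to any source.

\begin{lemma}[Concentrated likelihoods]\label{lem:width}
Suppose there is a measurable function $H_t(z)$ such that, for $X_1$ uniform on $\mathcal X$ and every $t$,
\[
\PP\big(|\log\ell_{t,Z_t}(X_1)-H_t(Z_t)|>\Delta\big)\le\gamma .
\]
Then $N(\tilde p_0,\eps)\ge L/(C(\Delta+\Gamma))$.
\end{lemma}

\begin{proof}
Draw $k$ uniformly from $\{1,\dots,\lfloor L/2\rfloor\}$ and put $M=2^k$. Let $q$ be the empirical law of independent uniform points $x_1,\dots,x_M\in\mathcal X$, and let $\mathcal C$ be its support. Then $\PP(x\in\mathcal C)\le2^{-L/2}$. At each $(t,z)$, define
\[
D^0=2^{-L}\sum_x\ell(x)e_x,\qquad
\mathcal T=\{x:|\log\ell(x)-H|\le\Delta\},\qquad
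\pi=2^{-L}\sum_{x\notin\mathcal T}\ell(x).
\]
The hypothesis says that $\int\pi\,d\nu_t\le\gamma$. Call $(t,z)$ \emph{dense} if $\log M\ge H+\Delta+2\Gamma$, and \emph{sparse} if $\log M\le H-\Delta-\Gamma$. Call it \emph{hidden} if it is dense, or if it is sparse and $\mathcal C\cap\mathcal T=\emptyset$.

Fix $k$ and $(t,z)$. We have
\[
W(D_t-D^0)=\frac1M\sum_a\ell(x_a)(e_{x_a}-D^0),
\]
and the summands are independent with mean zero. If the query is sparse and hidden, the norm of this vector is at most $M^{-1}\sum_a\ell(x_a)\one_{\{x_a\notin\mathcal T\}}$, whose mean is $\pi$.

If the query is dense, split each summand according to whether $x_a\in\mathcal T$, and center both parts. The parts outside $\mathcal T$ contribute at most $2\pi$ to the expected norm. The average of the parts inside $\mathcal T$ has expected squared Euclidean norm at most $2Le^{H+\Delta}/M\le2L\gamma^2$. Therefore
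\[
I_t:=\int\one_{\{\text{hidden}\}}W\|D_t-D^0_t\|\,d\nu_t
\qquad\text{satisfies}\qquad
\E I_t\le(2+\sqrt{2L})\gamma\le\eps^2/L .
\]

Let $\hat D_t(z)=D_t^0(z)$ if $(t,z)$ is hidden and $I_t\le\eps^2$. Otherwise let $\hat D_t(z)=D_t(z)$. This denoiser is $\eps$-accurate, because $\|D_t-D^0_t\|\le1$.

A fixed query is neither dense nor sparse with probability at most $C(\Delta+\Gamma)/L$, by the choice of $k$. Markov's inequality gives $2^{-L}|\mathcal T|\le e^{\Delta-H}$, so a sparse query fails to be hidden with probability at most $Me^{\Delta-H}\le\gamma$. Finally, $\PP(I_t>\eps^2)\le1/L$. Lemma~\ref{lem:hide} applies with $\alpha=C(\Delta+\Gamma)/L$.
\end{proof}

It remains to find $\Delta$ for each family. Since $N\ge1/128$, we may assume $R\Gamma\le L$ in part (i) and $\Gamma\le L/C$ in part (ii).

\paragraph{Independent groups.}
Given $Z_t$, the posterior $2^{-L}\ell$ is a product of laws $\mu_G$ over the groups $G$. The variables $Y_G=-\log\mu_G(X_1^G)$ are nonnegative and conditionally independent, and $\log\ell(X_1)=L\log2-\sum_GY_G$. By the inequalities of Jensen and Cauchy--Schwarz,
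\[
\E\big[e^{Y_G/(2|G|)}\bigm|Z_t\big]\le\Big(\sum_y\sqrt{\mu_G(y)}\Big)^{1/|G|}\le\sqrt2 .
\]
So $Y_G$ has conditional subexponential norm at most $2|G|$. Since $\sum_G|G|^2\le RL$, Bernstein's inequality \citep[Theorem 2.8.1]{vershynin} shows that $\sum_GY_G$ deviates from its conditional mean by more than $\Delta$ with probability at most
\[
2\exp\big(-C^{-1}\min\{\Delta^2/(RL),\,\Delta/R\}\big).
\]
Lemma~\ref{lem:width} applies with $\Delta=C\sqrt{RL\Gamma}$, which proves (i).

\paragraph{Log-concave sources.}
We use the following theorem of \citet{bobkov}. If $Y$ has a log-concave density $p$ on $\R^L$, then
\[
\PP\big(|\log p(Y)-\E\log p(Y)|\ge s\sqrt L\big)\le3e^{-s^2/C}\qquad(0\le s\le2\sqrt L).
\]
The differences $e_x-e_y$ with $x,y\in\mathcal X$ span a subspace of dimension $L$. Write $Z_0=Y+Y^\perp$, with $Y$ in this subspace and $Y^\perp$ orthogonal to it. Then $Y^\perp$ is determined by $(t,Z_t)$, and the conditional density $p(\cdot\mid Y^\perp)$ of $Y$ is log-concave. By Bayes' rule, $\log\ell_{t,Z_t}(X_1)-\log p(Y\mid Y^\perp)$ is a function of $(t,Z_t)$. Applying the theorem conditionally on $Y^\perp$ gives the hypothesis of Lemma~\ref{lem:width} with $\Delta=C\sqrt{L\Gamma}$. This proves (ii).

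\paragraph{Bounded-uniform and negative-exponential sources.}
As a function of $x$, the likelihood $\ell_{t,z}(x)$ is proportional to $\tilde p_0((z-te_x)/(1-t))$. On its support, each of these two densities depends only on the sum of the coordinates. The coordinates of $e_x$ sum to $L$ for every $x$, so all nonzero values of $\ell_{t,z}$ are equal. Lemma~\ref{lem:width} applies with $\Delta=0$, which proves (iii). \qed

\end{document}
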